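# The Price of Elimination in PAC Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study elimination algorithms for selecting the best $m$ of $n$ bandit arms, with tolerance $\epsilon$ and mistake probability $\delta$. Such algorithms sample all surviving arms equally and never return to a discarded arm. Kalyanakrishnan et al. (2012) showed that their LUCB algorithm takes $O(H\log(H/\delta))$ samples in expectation on an instance of complexity $H$, and suggested that elimination cannot improve on $H\log(n/(\epsilon\delta))$. We prove this for every $m$, with a matching upper bound, provided that $\ln n\le\epsilon^{-2}$ and $\ln(1/\epsilon)\le n$. Neither proviso can be dropped altogether.

We then allow discarded arms to be readmitted. For $e^{-\sqrt n}\le\delta\le 1/n$ and sufficiently small $\epsilon$, the best attainable guarantee exceeds LUCB's by a factor of $\Theta(n)$ with no readmission, $\Theta(\sqrt n)$ with one readmission per arm, and $O(1)$ with two. If $\log H$ in the guarantee is sharpened to $\log n+\log\log H$, then for large $n$ no fixed number of readmissions suffices: the number required grows as $\log^*(1/\epsilon)-\log^*(n/\delta)$. Our lower bounds assume $n\ge64$, $\epsilon\le1/16$ and $\delta\le10^{-6}$.

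## 1. Introduction

We consider Explore-$m$ (Kalyanakrishnan & Stone, 2010), in which a learner samples $n$ arms and must return, with probability at least $1-\delta$, a set of $m$ arms whose means fall at most $\epsilon$ below the $m$-th highest. A standard approach is elimination: sample the surviving arms in turn, and discard an arm once its status appears settled (Even-Dar et al., 2006; Mnih et al., 2008). This approach is also the natural one when an arm, once closed, is costly to reopen.

Kalyanakrishnan et al. (2012) pointed out a weakness of elimination. A run in which the wrong arm is discarded may go on for very long, so a high-probability bound on the sample complexity need not hold in expectation. Their LUCB algorithm discards nothing. Its expected sample complexity is $O(H\log(H/\delta))$, where $H$ is their complexity measure $H^{\epsilon/2}$. After their Corollary 7, they express doubt that any elimination algorithm can guarantee less than order $H\log(n/(\epsilon\delta))$.

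Later work has left this question open, to our knowledge. Balagopalan et al. (2025) show that at zero tolerance, Successive Elimination may discard the best arm, be left with tied arms, and never stop. Our hard instances use the same trap. Their negative results concern particular algorithms, however, and an algorithm that knows $\epsilon$ can guard against the trap. Hassidim et al. (2020) prove a lower bound for the whole class of elimination algorithms, but on the worst case sample complexity. In the other direction, Chen & Li (2015) convert high-probability bounds into expected ones by interleaving independent copies of an algorithm, with no fixed limit on the number of returns to an arm.

Our first contribution is to settle the question (Theorem 7). The suggested bound is tight for every $m$ when $\ln n\le\epsilon^{-2}$ and $\ln(1/\epsilon)\le n$. It can be beaten when either $n$ or $1/\epsilon$ grows while the other parameters stay fixed.

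Our second contribution is to determine how much of LUCB's freedom to revisit arms is needed. We allow each arm a limited number of readmissions, and ask by what factor LUCB's guarantee must then be enlarged. For $e^{-\sqrt n}\le\delta\le1/n$, Corollary 6 and Theorem 8 give the following answer.

| Readmissions per arm | Optimal factor |
|---|---|
| none | $\Theta\left(\min\left\{n,\ 1+\frac{\ln(1/\epsilon)}{\ln(1/\delta)}\right\}\right)$ |
| one | $\Theta\left(\min\left\{\sqrt n,\ 1+\frac{\ln\ln(1/\epsilon)}{\ln(1/\delta)}\right\}\right)$ |
| two | $O(1)$ |

The upper bounds hold for all values of the parameters. Every lower bound in this paper assumes $n\ge64$, $\epsilon\le1/16$ and $\delta\le10^{-6}$. For $1/n<\delta\le10^{-6}$, the first two rows remain accurate to within a factor of $O(\log n)$.

The hierarchy ends at two for the following reason. An arm that is far from the boundary and has been sampled $s$ times can safely be ignored for about $e^{\Theta(s)}$ rounds. The initial samples therefore cover a time polynomial in $n/\delta$, and one readmission covers an exponential time. Instances that take longer still have $\log H\gg n$. For these, sampling all the arms uniformly fits within LUCB's guarantee, so the second readmission can be permanent.

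This last step is unavailable for guarantees with $\log\log H$ in place of $\log H$, as in the work of Karnin et al. (2013) and Jamieson et al. (2014). Our third contribution shows that for such a guarantee and large $n$, the number of readmissions must grow as $\log^*(1/\epsilon)-\log^*(n/\delta)$ (Theorem 9), and that this number suffices. Iterated logarithms of $n$ arise in the work of Agarwal et al. (2017) for a different resource, the number of adaptive batches.

Section 2 fixes terminology. Section 3 presents and analyzes our algorithm, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Problem Setting and Terminology

**Explore-$m$ problem.** A bandit instance has $n\ge2$ arms with independent Bernoulli rewards. Until Section 4 we index the unknown means so that $p_1\ge\dots\ge p_n$. Fix $1\le m<n$ and $\epsilon,\delta\in(0,1)$. Let $Top\stackrel{\text{def}}{=}\{1,\dots,m\}$, and let $Bot$ contain the other arms. An algorithm is *$(\epsilon,m,\delta)$-optimal* if, on every instance, it stops almost surely and with probability at least $1-\delta$ returns a set $S$ of $m$ arms with means at least $p_m-\epsilon$.

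**Problem complexity.** Let $\Delta_a\stackrel{\text{def}}{=}p_a-p_{m+1}$ for $a\in Top$, and $\Delta_a\stackrel{\text{def}}{=}p_m-p_a$ for $a\in Bot$. Define

$$\bar\Delta_a\stackrel{\text{def}}{=}\max\{\Delta_a,\epsilon/2\},\qquad H\stackrel{\text{def}}{=}\sum_a\bar\Delta_a^{-2},\qquad L\stackrel{\text{def}}{=}\ln\frac{2n}{\delta}.$$

Then $n\le H\le4n/\epsilon^2$ and $L\le2\ln(H/\delta)$.

**Elimination and spells.** An algorithm proceeds in rounds. In each round it chooses a nonempty set of *active* arms, using the history and private randomness, and pulls each active arm once. All arms are active in round 1, and we regard all arms as inactive after termination.

A *spell* of an arm is a maximal sequence of consecutive rounds in which it is active. Under a *$k$-spell algorithm*, no arm ever has more than $k$ spells; that is, no arm is readmitted more than $k-1$ times. We put no restriction on the rules for discarding, stopping or choosing $S$.

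An *elimination algorithm* is a 1-spell algorithm, as in Hassidim et al. (2020). Successive Elimination, Median Elimination, Halving and the racing algorithms are examples. Some requirement on the sampling of active arms is unavoidable, since otherwise any algorithm could declare all its arms active.

**Sample complexity.** We write $T$ for the number of rounds and $\tau\ge T$ for the number of pulls. Arm $a$ is pulled $N_a(t)$ times in the first $t$ rounds, and $N_a$ times in all. Let $\rho_k=\rho_k(n,m,\epsilon,\delta)$ be the infimum of the numbers $\rho\ge1$ for which some $(\epsilon,m,\delta)$-optimal $k$-spell algorithm satisfies

$$\mathbb E[\tau]\le\rho\,H\ln(H/\delta)\quad\text{on every instance.}\tag{1}$$

LUCB1 satisfies (1) with an absolute constant (Kalyanakrishnan et al., 2012, Theorem 6).

**Notation.** The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $\ln^{(k)}$ for the $k$-fold composition of $x\mapsto\max\{1,\ln x\}$. With $\mathrm{tw}(0)=1$ and $\mathrm{tw}(j+1)=e^{\mathrm{tw}(j)}$, let $\ln^*x$ be the least $j$ such that $x\le\mathrm{tw}(j)$. Finally,

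$$d\stackrel{\text{def}}{=}\ln^*(1/\epsilon)-\ln^*(n/\delta).$$

## 3. Audited Racing Algorithm

Our algorithm has three parts: a race, delayed audits of the arms that leave the race, and a fallback to uniform sampling. Every estimate is the mean of a fresh batch of rewards. For $\lambda\ge1$ and $r\ge1$, define

$$\ell(\lambda,r)\stackrel{\text{def}}{=}6\cdot4^r\lceil\lambda+\ln r\rceil .$$

By Hoeffding's inequality, an estimate $\hat p$ of a mean $p$ from at least $\ell(\lambda,r)$ rewards satisfies

$$\mathbb P\{|\hat p-p|>2^{-r}\}\le2e^{-12\lambda}r^{-12}.\tag{2}$$

We also use the elementary bounds

$$\sum_{r'\le r}\ell(\lambda,r')\le2\ell(\lambda,r),\qquad \ell(\lambda,r+j)\le(1+j)4^j\ell(\lambda,r)\le C5^j\ell(\lambda,r).\tag{3}$$

Let $r_a$ be the least $r$ with $12\cdot2^{-r}<\bar\Delta_a$, and let $r_\epsilon$ be the least $r$ with $12\cdot2^{-r}<\epsilon/2$. Set $r^*\stackrel{\text{def}}{=}\max_ar_a=r_m$. Then

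$$4^{r_a}\le576\,\bar\Delta_a^{-2},\qquad r^*\le C\ln H,\qquad r^*\le r_\epsilon\le\log_2(48/\epsilon).\tag{4}$$

### 3.1. Uniform Sampling

The procedure UNIFORM keeps all arms active. Its epoch $r=1,2,\dots$ lasts $\ell(L,r)$ rounds and yields one estimate per arm. Let $u$ and $v$ be the $m$-th and $(m+1)$-th highest estimates. If $u-v>2\cdot2^{-r}-\epsilon$, the procedure returns the $m$ arms with the highest estimates. This is LUCB's stopping rule with confidence radius $2^{-r}$.

**Lemma 1.** *UNIFORM makes a mistake with probability at most $3ne^{-12L}$. Its expected sample complexity is at most $CnH(L+\ln r^*)$.*

*Proof.* By (2), with probability at least $1-3ne^{-12L}$, every estimate in every epoch $r$ is within $2^{-r}$ of its mean. In that case the mean of each returned arm is at most $\epsilon$ below the mean of each omitted arm, so the answer is correct.

If the estimates of an epoch $r\ge r^*$ have this accuracy, then $u-v\ge\Delta_m-2\cdot2^{-r}>2\cdot2^{-r}-\epsilon$, and the procedure stops. Each such epoch therefore ends the run with conditional probability at least $9/10$. By (3), the expected number of pulls is at most $Cn\,\ell(L,r^*)\sum_{j\ge0}5^j10^{-j}$. Now apply (4). $\square$

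### 3.2. Race and Audits

The algorithm AR$(\Lambda,q)$ takes a real parameter $\Lambda\ge L$ and an integer $q\ge0$. Define

$$\Lambda_0\stackrel{\text{def}}{=}\Lambda,\qquad\Lambda_{i+1}\stackrel{\text{def}}{=}e^{\Lambda_i},\qquad D_{i+1}\stackrel{\text{def}}{=}\lceil3\Lambda_i\rceil.$$

Initially all arms are *undecided*. Epoch $r=1,2,\dots$ lasts $\ell(\Lambda,r)$ rounds, and involves two kinds of sampling.

- **Race.** Every undecided arm $a$ is active throughout the epoch, yielding a *race estimate* $\hat p_a^r$.
- **Audits.** For $1\le i\le q$, every arm that was decided at the end of epoch $r-D_i$ is active for the first $\ell(\Lambda_i,r-D_i)$ rounds, yielding its *$i$-th audit estimate*.

Let $m'$ be $m$ minus the number of arms accepted so far. Let $u$ and $v$ be the $m'$-th and $(m'+1)$-th highest race estimates of the epoch. The epoch closes with the following steps.

1. If a new estimate of some arm $a$, of either kind, differs from an earlier race estimate $\hat p_a^{s}$ by more than $2\cdot2^{-s}$, then *quit*: return an arbitrary set of $m$ arms.
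2. If $r=r_\epsilon$, return the accepted arms together with the $m'$ undecided arms of highest estimate.
3. Accept each undecided arm with $\hat p_a^r>v+6\cdot2^{-r}$, and reject each with $\hat p_a^r<u-6\cdot2^{-r}$. If $m$ arms are now accepted, return them. If $n-m$ are now rejected, return the others.
4. If $r=2D_{q+1}$, run UNIFORM from scratch and return its answer.

Steps 2 and 3 form a standard race for subset selection (see Kaufmann & Kalyanakrishnan, 2013). The audits do not repair wrong decisions. They only cut short the runs in which such decisions are made, and these runs are charged to the mistake probability.

Each arm has at most $q+2$ spells. If $r_\epsilon\le2D_{q+1}$, then UNIFORM is never called, and each arm has at most $q+1$.

The audits are cheap. For $i\ge1$ we have $4^{D_i}\ge\Lambda_i^4$ and $\lceil\Lambda_i+\ln r\rceil\le2\Lambda_i\lceil\Lambda+\ln r\rceil$, so

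$$\ell(\Lambda_i,r)\le2\Lambda_i^{-3}\,\ell(\Lambda,r+D_i).\tag{5}$$

Since $\Lambda_1\ge2n$ and $\Lambda_{i+1}\ge2\Lambda_i$, we have $n\sum_{i\ge1}2\Lambda_i^{-3}\le1$. Hence each audit fits within its epoch, and the audits at most double the number of pulls in any epoch.

Call a race estimate $\hat p_a^r$ *gross* if $|\hat p_a^r-p_a|>3\cdot2^{-r}$. Let $GROSS$ be the event that a gross estimate occurs in some epoch $r\le r^*$. By (2),

$$\mathbb P\{GROSS\}\le3ne^{-12\Lambda}.\tag{6}$$

**Lemma 2.** *If $GROSS$ does not occur, then no arm $a$ races beyond epoch $r_a$, and any answer returned in step 2 or 3 is correct. If in addition $r^*\le2D_{q+1}$, then UNIFORM is not called.*

*Proof.* We show by induction over epochs $r\le r^*$ that accepted arms lie in $Top$ and rejected arms in $Bot$. Suppose this holds before epoch $r$, and put $\gamma=3\cdot2^{-r}$.

Exactly $m'$ undecided arms lie in $Top$. Let $u^*\ge p_m$ be their lowest mean, and let $v^*\le p_{m+1}$ be the highest mean of an undecided arm in $Bot$. Since no estimate is gross, $|u-u^*|\le\gamma$ and $|v-v^*|\le\gamma$. A newly accepted arm has $p_a>v+\gamma\ge v^*$, so it lies in $Top$. Rejections are symmetric, and the induction is complete.

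If $a\in Top$ is undecided and $\Delta_a>4\gamma$, then $\hat p_a^r>v^*+3\gamma\ge v+2\gamma$, so step 3 accepts $a$. Arms in $Bot$ are treated symmetrically. Thus an arm with $r_a<r_\epsilon$ does not race beyond epoch $r_a$, and no arm races beyond epoch $r_\epsilon$. In particular, step 4 of epoch $r^*$ is never reached.

An answer from step 3 is $Top$. An undecided arm returned in step 2 has mean at least $u-\gamma\ge p_m-2\gamma\ge p_m-\epsilon$. $\square$

**Theorem 3.** *AR$(\Lambda,q)$ is $(\epsilon,m,\delta)$-optimal.*

*Proof.* The race has bounded length, and UNIFORM stops almost surely. Suppose that every race estimate of each epoch $r$, and every audit estimate of an arm decided in epoch $r$, is within $2^{-r}$ of its mean. By (2), this fails with probability at most

$$3ne^{-12\Lambda}+2n\sum_{i\ge1}e^{-12\Lambda_i}\le4ne^{-12L}.$$

Under this supposition the algorithm does not quit, and $GROSS$ does not occur. By Lemmas 1 and 2, the mistake probability is at most $7ne^{-12L}\le\delta$. $\square$

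### 3.3. Expected Sample Complexity

Let $Z$ be the index of the last epoch of the race. The next lemma shows that a gross estimate is unlikely to go unnoticed for long.

**Lemma 4.** *For $1\le i\le q$,*
$$\mathbb P\{GROSS\wedge(Z>r^*+2D_i)\}\le2e^{-12\Lambda_i}\,\mathbb P\{GROSS\}.$$

*Proof.* Condition on the history up to the end of the first epoch $r\le r^*$ with a gross estimate, and fix such an estimate $\hat p_a^r$. Consider the first later estimate of arm $a$, from the race or an audit, that uses at least $\ell(\Lambda_i,r)$ rewards.

If $Z>r^*+2D_i$, this estimate is drawn by epoch $r+2D_i$. Indeed, if $a$ still races in epoch $r+D_i$, then its race estimate there uses enough rewards, by (5). Otherwise $a$ is decided in an epoch $r'$ with $r\le r'<r+D_i$. Its $i$-th audit then takes place in epoch $r'+D_i$ and uses $\ell(\Lambda_i,r')\ge\ell(\Lambda_i,r)$ rewards.

The size of each batch is fixed before its rewards are drawn. By (2), the probability that our estimate is drawn and misses $p_a$ by more than $2^{-r}$ is at most $2e^{-12\Lambda_i}$. If it is drawn and is within $2^{-r}$, then it differs from $\hat p_a^r$ by more than $2\cdot2^{-r}$, and the algorithm quits in that epoch. $\square$

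**Theorem 5.** *The expected sample complexity of AR$(\Lambda,q)$ is at most*

$$CH(\Lambda+\ln\ln H)+C\,\frac{n(L+\ln\Lambda_q)}{\Lambda_q}\,H\ln H.$$

*If $r_\epsilon\le2D_{q+1}$, the second term may be omitted.*

*Proof.* First we count the pulls in the race and the audits. If $GROSS$ does not occur, then Lemma 2 and (3)–(5) bound their number by

$$4\sum_a\ell(\Lambda,r_a)\le CH(\Lambda+\ln\ln H).$$

For $0\le i\le q$, on any run with $Z\le r^*+2D_{i+1}$, (3) bounds their number by

$$Cn\,\ell(\Lambda,r^*)\,5^{2D_{i+1}}\le Cn\,\ell(\Lambda,r^*)\,e^{10\Lambda_i}.$$

We always have $Z\le2D_{q+1}$. Partition $GROSS$ according to the least $i$ for which $Z\le r^*+2D_{i+1}$. By Lemma 4 and (6), its contribution to the expectation is at most

$$Cn\,\ell(\Lambda,r^*)\cdot3ne^{-12\Lambda}\Big(e^{10\Lambda}+\sum_{i=1}^q2e^{-2\Lambda_i}\Big)\le C\ell(\Lambda,r^*),$$

because $e^\Lambda\ge n$. This is within the first term of the theorem.

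It remains to account for UNIFORM. If $r^*\le2D_{q+1}$, it is called only on $GROSS$, which has probability at most $1/n$. By Lemma 1 its contribution is again within the first term. This case includes $r_\epsilon\le2D_{q+1}$.

Otherwise $r^*>\Lambda_q$. Since $(L+\ln x)/x$ decreases for $x\ge1$, the contribution is at most

$$CnH(L+\ln r^*)\le CnH\,\frac{L+\ln\Lambda_q}{\Lambda_q}\,r^*.$$

By (4), this is within the second term. $\square$

**Corollary 6.** *The following hold for all $n$, $m$, $\epsilon$ and $\delta$.*

*(a) For every $k\ge1$, some $(\epsilon,m,\delta)$-optimal $k$-spell algorithm has expected sample complexity at most $CH\big(L+\ln\ln H+\ln^{(k)}(1/\epsilon)\big)$. For $k=1$ this is $O\big(H\log\frac n{\epsilon\delta}\big)$.*

*(b) The bound $CH(L+\ln\ln H)$ is attained with $\max\{1,d+2\}$ spells.*

*(c) We have*
$$\rho_1\le C\min\Big\{n,\,1+\frac{\ln(1/\epsilon)}L\Big\},\qquad\rho_2\le C\min\Big\{\sqrt n,\,1+\frac{\ln^{(2)}(1/\epsilon)}L\Big\},\qquad\rho_3\le C.$$

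*Proof.* For (a), take $q=k-1$ and $\Lambda=\max\{L,\ln^{(k)}(1/\epsilon)\}$. Then $\Lambda_q\ge\max\{\ln4,\ln(1/\epsilon)\}$, so (4) gives $r_\epsilon\le6\Lambda_q\le2D_{q+1}$.

For (b), if $k\ge d+2$ then $\ln^{(k)}(1/\epsilon)\le\mathrm{tw}\big(\max\{0,\ln^*(n/\delta)-2\}\big)\le L$. Now apply (a).

In (c), the terms involving $\epsilon$ come from (a). UNIFORM alone gives $\rho_1\le Cn$. By Theorem 5, AR$(\sqrt n\,L,0)$ gives $\rho_2\le C\sqrt n$. Finally, AR$(2L,1)$ has $\Lambda_1=(2n/\delta)^2$ and gives $\rho_3\le C$. $\square$

## 4. Expected Sample Complexity Lower Bounds

Throughout this section $m$ is arbitrary, and

$$n\ge64,\qquad\epsilon\le1/16,\qquad\delta\le10^{-6}.$$

We have not tried to optimize constants. Arms are no longer indexed in order of their means.

**Theorem 7.** *For every $(\epsilon,m,\delta)$-optimal elimination algorithm, there is an instance with $H\le18n$ on which*

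$$\mathbb E[\tau]\ge cH\min\Big\{\ln\frac n{\epsilon\delta},\ \ n\ln\frac1\delta,\ \ \frac1{\epsilon^2}\ln\frac1\delta\Big\}.$$

*In particular, if $\ln n\le\epsilon^{-2}$ and $\ln(1/\epsilon)\le n$, then $\mathbb E[\tau]\ge cH\ln\frac n{\epsilon\delta}$.*

Corollary 6(a) matches the last bound. Provisos of both kinds are needed. For $m=1$, Median Elimination takes $O(n\epsilon^{-2}\log(1/\delta))$ samples (Even-Dar et al., 2006), which beats $H\ln\frac n{\epsilon\delta}$ as $n\to\infty$. By Lemma 1, UNIFORM beats it as $\epsilon\to0$.

**Theorem 8.** *Let $\theta\stackrel{\text{def}}{=}\ln(1/\delta)/L$. Then*

$$\rho_1\ge c\min\Big\{\theta n,\ 1+\frac{\ln(1/\epsilon)}L\Big\},\qquad\rho_2\ge c\min\Big\{\sqrt{\theta n},\ \frac nL,\ 1+\frac{\ln\ln(1/\epsilon)}L\Big\}.$$

If $e^{-\sqrt n}\le\delta\le1/n$, then $\theta\ge1/3$ and $n/L\ge\sqrt n/3$. In this range both bounds match Corollary 6(c).

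**Theorem 9.** *Let $1\le\rho\le n/24000$. If an $(\epsilon,m,\delta)$-optimal $k$-spell algorithm satisfies $\mathbb E[\tau]\le\rho H(L+\ln\ln H)$ on every instance, then*

$$k\ge\Big(1-\frac{24000\rho}n\Big)(d-2).$$

By Corollary 6(b), $\max\{1,d+2\}$ spells suffice once $\rho$ exceeds an absolute constant.

All three proofs follow the algorithm on an instance with two tied arms at the boundary. Because the tie might be a small gap, the algorithm cannot afford to keep the other arms active. Because one of the other arms might have been misjudged, it cannot afford to leave them inactive for long.

### 4.1. Bandit Instances

For $|\Delta|\le1/8$, let $\mathcal B_\Delta$ be the instance with means

$$p_a=\begin{cases}1/2+\Delta&\text{if }a=1,\\1/2&\text{if }a=2,\\3/4&\text{if }3\le a\le m+1,\\1/4&\text{if }m+2\le a\le n.\end{cases}$$

We write $\mathbb P_\Delta$ for probabilities on $\mathcal B_\Delta$. Arms $3,\dots,n$ are the *outer* arms. To *flip* an outer arm is to replace its mean $p$ by $1-p$.

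For $\Delta>0$, the instance $\mathcal B_\Delta$ has $H\le2\Delta^{-2}+16n$. Flipping any one outer arm of $\mathcal B_0$ moves the tie away from the boundary. All gaps are then at least $1/4$, so $H\le16n$.

Fix an $(\epsilon,m,\delta)$-optimal $k$-spell algorithm. Let $W$ be the supremum of $\mathbb E[\tau]$ over instances with $H\le18n$, and let $w\stackrel{\text{def}}{=}W/n\ge1$. We may assume that $W$ is finite.

Let $J$ be a uniformly random outer arm, independent of the run. By Markov's inequality,

$$\mathbb P_\Delta\{N_J\ge s\}\le\frac{2\,\mathbb E_\Delta[\tau]}{ns}.\tag{7}$$

We imagine the rewards of each arm to be drawn in advance. An event is *$t$-determined for arm $a$* if it depends on the rewards of $a$ only through the first $t$ of them. This is true of any event concerning the first $t$ rounds. It is also true of any event concerning an initial part of the run, or the whole run, which requires that $a$ be pulled at most $t$ times in that part.

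**Lemma 10.** *Let $\mathbb P$ and $\mathbb P'$ correspond to instances that differ only in arm $a$, and let $E$ be $t$-determined for $a$.*

*(a) If the two means of $a$ are $1/2$ and $1/2+\Delta$, in either order, with $|\Delta|\le1/8$, then*
$$|\mathbb P\{E\}-\mathbb P'\{E\}|\le\sqrt{2t\Delta^2}\qquad\text{and}\qquad\mathbb P\{E\}^2\le e^{5t\Delta^2}\,\mathbb P'\{E\}.$$

*(b) If the two means are $1/4$ and $3/4$, in either order, then $\mathbb P\{E\}\le3^t\,\mathbb P'\{E\}$.*

*Proof.* Consider the likelihood ratio of the first $t$ rewards of $a$. In (a), its second moment is $(1+4\Delta^2)^t$ in one direction and $(1-4\Delta^2)^{-t}$ in the other. Both are at most $e^{5t\Delta^2}$, so the Cauchy–Schwarz inequality gives the second claim. The relative entropy in the first direction is at most $4t\Delta^2$, so Pinsker's inequality gives the first claim. In (b), the ratio is at most $3^t$. $\square$

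### 4.2. Behavior on the Tied Instance

Part (b) of the next lemma adapts the change of measure of Lai & Robbins (1985), with running time in the role of regret.

**Lemma 11.** *(a) $\mathbb P_0\{T<1/\epsilon\}\le4\sqrt\delta$.*

*(b) For positive integers $s$ and $t$, $\ \mathbb P_0\{T\ge t,\ N_J(t)\le s\}\le3^sW/t$.*

*Proof.* (a) A correct answer must contain arm 1 on $\mathcal B_{2\epsilon}$, and must omit it on $\mathcal B_{-2\epsilon}$. Apply Lemma 10(a) to the events $\{T<1/\epsilon,\ 1\notin S\}$ and $\{T<1/\epsilon,\ 1\in S\}$. Each has $\mathbb P_0$-probability at most $\sqrt{e^{20\epsilon}\delta}\le2\sqrt\delta$.

(b) Fix an outer arm $j$. The event $\{T\ge t,\ N_j(t)\le s\}$ is $s$-determined for $j$. When $j$ is flipped, the event has probability at most $W/t$, by Markov's inequality. Apply Lemma 10(b) and average over $j$. $\square$

Say that $J$ is *retired at $t$* if $T<t$, or if the $k$-th spell of $J$ has ended before round $t$. This event concerns only the first $t$ rounds, and it implies $N_J\le t$. The next lemma shows that early retirement is incompatible with a small tolerance.

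**Lemma 12.** *Let $0<\Delta\le1/8$ and $20t\Delta^2\le\ln(1/\delta)$. If $\mathbb P_\Delta\{J\text{ is retired at }t\}\ge1/2$, then*
$$1/\epsilon\le3^tW/\delta.$$

*Proof.* By Lemma 10(a), $J$ is retired at $t$ with $\mathbb P_0$-probability at least $\delta^{1/4}/4$. Lemma 11(a) then gives

$$\mathbb P_0\{T\ge1/\epsilon,\ N_J\le t\}\ge\delta^{1/4}/4-4\sqrt\delta\ge\delta.$$

By Lemma 11(b), applied at round $\lceil1/\epsilon\rceil$, the left side is at most $3^tW\epsilon$. $\square$

### 4.3. One Spell

Let $k=1$. We obtain the three logarithms in Theorem 7 separately.

**The tolerance.** Put $\Delta=n^{-1/2}$ and $t=\lceil4w\rceil$. The instance $\mathcal B_\Delta$ has $H\le18n$, so (7) gives $\mathbb P_\Delta\{N_J<t\}\ge1/2$. With one spell, $N_J<t$ means that $J$ is retired at $t$. Either $20t>n\ln(1/\delta)$, or Lemma 12 applies. Hence

$$w\ge cn\ln\frac1\delta\qquad\text{or}\qquad\ln\frac1\epsilon\le Cw+\ln\frac n\delta.\tag{8}$$

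**The mistake probability.** The instance $\mathcal B_{1/8}$ has $H\le18n$. It has a unique correct answer $S^*$, which becomes incorrect if any outer arm $j$ is flipped. Put $s=\lfloor\log_3(1/(2\delta))\rfloor$. By Lemma 10(b),

$$\mathbb P_{1/8}\{N_j\le s,\ S=S^*\}\le3^s\delta\le1/2.$$

Thus every outer arm has $\mathbb P_{1/8}\{N_j>s\}\ge1/2-\delta$, and

$$w\ge c\ln(1/\delta).\tag{9}$$

**The number of arms.** We use the fact that one exceptional arm among $n$ needs about $\log n$ pulls to stand out (compare Simchowitz et al., 2017).

Define an instance $\mathcal C$ as follows. If $m\le n/2$, it has $m-1$ arms of mean $3/4$, and we set $\xi=1$. Otherwise it has $n-m-1$ arms of mean $1/4$, and we set $\xi=-1$. In both cases the remaining arms form a set $M$, with $|M|>n/2$, and have mean $1/2$. For $j\in M$, let $\mathcal C_{j,x}$ be obtained by changing the mean of $j$ to $1/2+\xi x$.

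The instance $\mathcal C_{j,1/4}$ has $H=16n$. The instance $\mathcal C_{j,2\epsilon}$ has a unique correct answer $S_j$, and these answers are distinct for distinct $j$.

Put $t=\lceil8w\rceil$, and suppose that $t\le\ln n$. Let $E$ be the event that at most $n/4$ arms are active in round $t$. Outside $E$ we have $\tau>tn/4\ge2W$, so $E$ has probability at least $1/2$ on each $\mathcal C_{j,1/4}$.

Consider the first $t$ rewards of every arm. The likelihood ratio of the uniform mixture of the instances $\mathcal C_{j,1/4}$, relative to $\mathcal C$, is an average of $|M|$ independent variables. Each has mean 1 and second moment $(5/4)^t$ under $\mathcal C$. The average therefore has second moment at most $1+(5/4)^t/|M|\le2$. By the Cauchy–Schwarz inequality, $E$ has probability at least $1/8$ on $\mathcal C$.

On $E$, at least $|M|-n/4-1\ge|M|/4$ arms $j\in M$ satisfy both $N_j<t$ and $S\ne S_j$. So for some $j$, the event $\{N_j<t,\ S\ne S_j\}$ has probability at least $1/32$ on $\mathcal C$. It has probability at most $\delta$ on $\mathcal C_{j,2\epsilon}$. Lemma 10(a) gives $2^{-10}\le e^{20t\epsilon^2}\delta$, and so $t\ge\ln(1/\delta)/(50\epsilon^2)$. Together with the alternative $t>\ln n$, this yields

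$$w\ge c\min\Big\{\ln n,\ \frac1{\epsilon^2}\ln\frac1\delta\Big\}.\tag{10}$$

*Proof of Theorem 7.* By (8)–(10), one of three cases holds:

- $w\ge cn\ln(1/\delta)$;
- $w\ge c\epsilon^{-2}\ln(1/\delta)$; or
- each of $\ln(1/\delta)$, $\ln n$ and $\ln(1/\epsilon)$ is at most $Cw$.

Some instance with $H\le18n$ has $\mathbb E[\tau]\ge W/2\ge wH/36$, and the theorem follows. $\square$

### 4.4. Two Spells

*Proof of Theorem 8.* Suppose that the algorithm satisfies (1) with $\rho\ge1$. Then $w\le36\rho L$. For $k=1$, the required bound follows at once from (8). Now let $k=2$. We show in turn that the first spell of $J$ must end, that a second must begin, and that the second must end.

*The first spell ends.* Put $s=\lceil40w\rceil\le C\rho L$. If $s>n/800$, then $\rho\ge cn/L$ and we are done. So assume $s\le n/800$.

Let $E_1$ be the event that $J$ is inactive in at least one of the first $s$ rounds. For $\Delta=n^{-1/2}$, (7) gives $\mathbb P_\Delta\{E_1\}\ge0.95$. By Lemma 10(a),

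$$\mathbb P_0\{E_1\}\ge0.95-\sqrt{2s/n}\ge0.9.$$

*The second spell begins.* Put $t=\lceil20\cdot3^sW\rceil$, so that $t\ge n$ and $\ln t\le C\rho L$. Let $E_2$ be the event that $T<t$ or that the second spell of $J$ begins by round $t$. On $E_1\setminus E_2$ we have $T\ge t$ and $N_J(t)\le s$. Lemma 11(b) therefore gives $\mathbb P_0\{E_2\}\ge0.85$.

*The second spell ends.* Now put $\Delta=(800t)^{-1/2}$ and $t'=\lfloor40t\ln(1/\delta)\rfloor$. By Lemma 10(a), $\mathbb P_\Delta\{E_2\}\ge0.8$. The instance $\mathcal B_\Delta$ has $H\le Ct$. By (1) and (7),

$$\mathbb P_\Delta\{J\text{ is active in all rounds of }(t,t']\}\le\frac{C\rho\,t\ln(Ct/\delta)}{n(t'-t)}\le\frac{C\rho^2}{\theta n}.$$

If the right side exceeds $0.3$, then $\rho\ge c\sqrt{\theta n}$ and we are done. Otherwise, with $\mathbb P_\Delta$-probability at least $1/2$, the event $E_2$ occurs and $J$ is inactive in some round of $(t,t']$. In that case $J$ is retired at $t'$.

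Since $20t'\Delta^2\le\ln(1/\delta)$, Lemma 12 gives $1/\epsilon\le3^{t'}W/\delta\le e^{Ct'}$. Hence

$$\ln\ln(1/\epsilon)\le C+\ln t'\le C\rho L.$$

As $\rho\ge1$, we conclude that $\rho\ge c\,(1+\ln\ln(1/\epsilon)/L)$. $\square$

### 4.5. Many Spells

Assume the hypotheses of Theorem 9, and define

$$\eta\stackrel{\text{def}}{=}\frac{6000\rho}n\le\frac14,\qquad t_1\stackrel{\text{def}}{=}\big\lceil\exp\big((n/\delta)^6\big)\big\rceil.$$

Under the sharper guarantee, spells must keep ending however late they begin. To show this we sum disjoint events over many scales, as in proofs of the iterated-logarithm lower bound for sequential tests (Farrell, 1964; Chen & Li, 2015).

**Lemma 13.** *For every integer $t\ge t_1$,*
$$\mathbb P_0\{J\text{ is active in all rounds of }(t,t^2]\}\le\eta.$$

*Proof.* Let $\sigma$ be the first round after $t$ in which $J$ is inactive, and suppose that $\mathbb P_0\{\sigma>t^2\}>\eta$. Put

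$$b=\lceil\ln t\rceil\ge(n/\delta)^6,\qquad I=\Big\lfloor\frac{\ln t}{\ln b}\Big\rfloor\ge\frac b{2\ln b},\qquad u_i=tb^i.$$

Then $u_I\le t^2$. Fix $0\le i<I$, and choose $\Delta>0$ with $\Delta^2=\ln b/(10u_{i+1})$. By Lemma 10(a),

$$\mathbb P_\Delta\{\sigma>u_i\}\ge\eta-\sqrt{\frac{\ln b}{5b}}\ge\eta-\frac1n\ge\frac{3\eta}4.$$

The instance $\mathcal B_\Delta$ has $H\le18\Delta^{-2}=180u_{i+1}/\ln b\le t^3$. Hence $L+\ln\ln H\le2\ln b$, and so $\mathbb E_\Delta[\tau]\le360\rho u_{i+1}$. Since $u_{i+1}-t\ge u_{i+1}/2$, (7) gives

$$\mathbb P_\Delta\{\sigma>u_{i+1}\}\le\frac{1440\rho}n\le\frac\eta4.$$

Thus $\mathbb P_\Delta\{u_i<\sigma\le u_{i+1}\}\ge\eta/2$. This event concerns the first $u_{i+1}$ rounds, and $e^{5u_{i+1}\Delta^2}=\sqrt b$. By Lemma 10(a),

$$\mathbb P_0\{u_i<\sigma\le u_{i+1}\}\ge\frac{\eta^2}{4\sqrt b}.$$

These $I$ events are disjoint. Using $\ln b\le6b^{1/6}$, we find that their probabilities sum to at least

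$$\frac{\eta^2\sqrt b}{8\ln b}\ge\frac{\eta^2b^{1/3}}{48}\ge\frac{\eta^2n^2}{48}>1,$$

a contradiction. $\square$

*Proof of Theorem 9.* The claim is trivial if $d\le3$, so let $K=d-3\ge1$. Define $t_{i+1}=4^{t_i^2}$ for $i\ge1$. Then $t_{i+1}^3\le\exp(t_i^3)$ and $t_1^3\le\exp(\exp(n/\delta))$. Consequently

$$t_{K+1}\le\mathrm{tw}\big(\ln^*(n/\delta)+K+2\big)=\mathrm{tw}\big(\ln^*(1/\epsilon)-1\big)<1/\epsilon.$$

By Lemma 11(a), $\mathbb P_0\{T\ge t_{K+1}\}\ge1/2$.

For $1\le i\le K$, say that level $i$ *fails* if either of the following holds:

1. $J$ is active in all rounds of $(t_i,t_i^2]$;
2. $T\ge t_{i+1}$ and $J$ is inactive in all rounds of $(t_i^2,t_{i+1}]$.

By Lemma 13, the first event has $\mathbb P_0$-probability at most $\eta$. The second implies $N_J(t_{i+1})\le t_i^2$, so by Lemma 11(b) it has probability at most $(3/4)^{t_i^2}W$. This is also at most $\eta$, because $W\le18\rho n(L+\ln\ln(18n))\le\eta t_1$.

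The expected number of failing levels is thus at most $2\eta K$. Conditionally on $T\ge t_{K+1}$ it is at most $4\eta K$, so there is a run with $T\ge t_{K+1}$ in which at least $(1-4\eta)K$ levels do not fail. At each such level, $J$ is first inactive and later active within $(t_i,t_{i+1}]$, so it begins a new spell there. Counting the initial spell as well,

$$k\ge1+(1-4\eta)K\ge(1-4\eta)(d-2).\qquad\square$$

## 5. Conclusion

We have confirmed the limit on elimination anticipated by Kalyanakrishnan et al. (2012), in the range of parameters given by Theorem 7. We have also measured how far elimination must be relaxed to remove that limit. Two readmissions per arm recover LUCB's expected sample complexity bound, and one does not. The sharper bound with $\log\log H$ requires a number of readmissions that is unbounded, although it grows very slowly with $1/\epsilon$.

Two questions remain. First, we have determined $\rho_2$ up to constants only for $e^{-\sqrt n}\le\delta\le1/n$. The term $n/L$ in Theorem 8 leaves open the possibility that one readmission suffices when $\delta$ is exponentially small in $n$. Second, our model samples all active arms at the same rate. It would be useful to know how the factors $n$ and $\sqrt n$ change when an arm may be kept open at a reduced rate.
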